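# A short proof of the constant bound for the stochastic single resource service-provision problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic single resource service-provision problem, services are installed before demand is known, and installation and provision draw on the same capacity. Dye, Stougie and Tomasgard studied the instances in which all services fit on the resource together and no demand exceeds the capacity left after installing its own service. For these instances they proved that both the gap of the LP relaxation and the worst-case ratio of an LP-based heuristic are at most $5+2\sqrt3\approx 8.46$.

Under the same two assumptions we obtain the constant 5 by a proof of a few lines. Cut the list of services at the weighted median of the installation requirements, and install the best of three sets: the part before the median, the median service, or the part after it. This heuristic solves no linear program, and its ratio of 5 is tight. A short supplement shows that, on the same instances, the original heuristic has ratio at most 8.

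**Keywords:** service-provision; stochastic integer programming; approximation; worst-case analysis; weighted median

## 1 Introduction

A provider owns one resource of limited capacity and can offer a number of services on it. Each installed service occupies a fixed part of the capacity. Once the random demand is revealed, the remaining capacity is spent on requests for installed services, each at its own profit per unit. The provider wants to install a set of services that maximizes expected profit.

Dye, Stougie and Tomasgard [1] drew this problem from distributed processing in telecommunications and proved it strongly NP-hard. Their paper is an early example of worst-case analysis in stochastic programming, a subject surveyed in [4]. Its main result concerns instances in which all services can be installed together, with demands truncated to what can be served (Assumptions 1 and 2 below). For these instances, the LP relaxation is within a factor $5+2\sqrt3$ of the optimum [1, Theorem 5]. A polynomial-time *round and partition* heuristic, RP, attains the same factor [1, Theorem 6]. We know of no later simplification or improvement of these bounds.

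The proof in [1] starts from an optimal LP solution. It separates integral from fractional services and large fractional services from small ones, and it packs the small ones into groups. It then balances three estimates by means of two parameters, chosen according to the capacity that the LP solution spends on installation.

A constant bound needs none of these steps. If the installation requirements sum to at most the capacity, then removing one service splits the others into two sets, each occupying at most half of it. Either set leaves room to serve half of what any solution serves for its members. The removed service, installed alone, can be served in full. This gives the factor $2+1+2=5$.

Two ingredients are borrowed. Scaling down an LP allocation to fit beside an installed group, and installing a service on its own, both come from [1]. Cutting a list at the item that crosses a threshold is the familiar critical-item device for the knapsack problem (see [3]). The contribution here is to observe that one such cut, made without looking at the LP, the profits or the demands, is enough.

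Section 2 states the model. Section 3 contains the complete proof of the constant bound, both for the LP relaxation and for a polynomial-time heuristic. Since Theorem 6 of [1] is phrased for the particular heuristic RP, Section 4 recovers that statement too. No result of [1] is used in the proofs.

## 2 A mathematical formulation

Let $N=\{1,\dots,n\}$ be the set of services, and scale the capacity to 1. Service $j$ has installation requirement $r_j\ge0$ and unit profit $q_j\ge0$. Scenario $k\in\{1,\dots,K\}$ has probability $p_k$, and in it the demand for service $j$ is $\delta_{jk}$. The problem is

$$
\begin{aligned}
\max\quad & \sum_{k=1}^K p_k\sum_{j\in N} q_jx_{jk}\\
\text{s.t.}\quad & \sum_{j\in N}(r_jz_j+x_{jk})\le 1 && k=1,\dots,K,\\
& 0\le x_{jk}\le\delta_{jk}z_j && j\in N,\ k=1,\dots,K,\\
& z_j\in\{0,1\} && j\in N.
\end{aligned}
\tag{1}
$$

Its optimal value is $\pi^{\rm OPT}$. Allowing $0\le z_j\le1$ gives the LP relaxation, with value $\pi^{\rm LP}\ge\pi^{\rm OPT}$. Write $r(T)=\sum_{j\in T}r_j$ for $T\subseteq N$. We make the same two assumptions as [1].

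**Assumption 1** *$0\le\delta_{jk}\le1-r_j$ for all $j$ and $k$.*

**Assumption 2** *$r(N)\le1$.*

The first can be enforced by truncating demands, which does not change the integer problem. The second is a real restriction. It implies that every set $T\subseteq N$ can be installed.

Let $\pi(T)$ be the largest expected profit obtainable when exactly the services in $T$ are installed. To compute it, fill the free capacity $1-r(T)$ in each scenario with demand for these services, most profitable first.

## 3 A constant bound

### 3.1 The LP bound

Fix an optimal solution $(z,x)$ of the LP relaxation, and let

$$
v(T)=\sum_{k=1}^K p_k\sum_{j\in T}q_jx_{jk}
$$

be the profit it earns from the services in $T$. Thus $v$ is additive and $v(N)=\pi^{\rm LP}$.

Let $m$ be the least index with $r_1+\dots+r_m\ge r(N)/2$, and put

$$
L=\{1,\dots,m-1\},\qquad R=\{m+1,\dots,n\}.
$$

Either set may be empty. By the choice of $m$ and Assumption 2, $r(L)\le\frac12$ and $r(R)\le\frac12$.

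**Theorem 1** *Under Assumptions 1 and 2,*

$$
\pi^{\rm LP}\le 2\pi(L)+\pi(\{m\})+2\pi(R)\le5\pi^{\rm OPT}.
$$

**Proof** Install $L$ and, in scenario $k$, serve the amount $x_{jk}/2$ for each $j\in L$. These amounts do not exceed demand. They sum to at most $\frac12$ and the installation takes at most $\frac12$, so the solution is feasible. Hence $v(L)\le2\pi(L)$. In the same way, $v(R)\le2\pi(R)$.

Next install $m$ alone and serve $x_{mk}$. This is feasible because $x_{mk}\le\delta_{mk}\le1-r_m$. Hence $v(\{m\})\le\pi(\{m\})$.

Adding the three inequalities gives the first bound. The second holds because $\pi(T)\le\pi^{\rm OPT}$ for every $T$. $\square$

### 3.2 A median split heuristic

The three sets do not depend on $(z,x)$, so they can be found without solving the relaxation. The resulting heuristic, MS, is given in Figure 1. Its value is denoted by $\pi^{\rm MS}$.

> Find the least $m$ with $r_1+\dots+r_m\ge r(N)/2$.
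> Compute $\pi(\{1,\dots,m-1\})$, $\pi(\{m\})$ and $\pi(\{m+1,\dots,n\})$ greedily.
> Return the best of these three solutions.

*Figure 1: Approximation algorithm MS.*

**Theorem 2** *Under Assumptions 1 and 2, MS takes $O(n\log n+nK)$ arithmetic operations and satisfies*

$$
\pi^{\rm OPT}\le\pi^{\rm LP}\le5\pi^{\rm MS}.
$$

*The worst-case ratio $\pi^{\rm OPT}/\pi^{\rm MS}$ is exactly 5.*

**Proof** The bound follows from the first inequality of Theorem 1. After one sort by profit, each scenario takes $O(n)$ operations.

For tightness, let $0<\epsilon\le\frac16$ and take five services with

$$
r=(0,\ \tfrac12-\epsilon,\ 2\epsilon,\ \tfrac12-\epsilon,\ 0),\qquad q=(6,1,3,1,6).
$$

There are three equally likely scenarios, one for each of the services 1, 3 and 5. In its own scenario the service has demand $1-2\epsilon$, and all other demands are zero. Both assumptions hold and $m=3$. We have $\pi(L)=\pi(R)=1+2\epsilon$ and $\pi(\{3\})=1-2\epsilon$, whereas $\pi(\{1,3,5\})=5(1-2\epsilon)$. The ratio therefore tends to 5 as $\epsilon\to0$. $\square$

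## 4 The round and partition heuristic

This section is needed only to obtain the bound for RP itself. It keeps the decomposition and the scaling estimates of [1]. The change is to note that RP never forms more than three groups, by the standard argument for Next Fit bin packing [2]. With that count, no balancing of parameters is required.

RP computes a basic optimal LP solution $(z,x)$, for which we define $v$ as before. Let $Z$, $V$ and $F$ be the sets of services with $z_j=1$, $z_j=0$ and $0<z_j<1$, respectively. Put $A=\sum_{j\in F}r_jz_j$ and

$$
(w,c)=\begin{cases}(1-\tfrac12\sqrt3,\ \tfrac12)&\text{if }A<\tfrac12,\\[2pt] (\tfrac12A,\ A)&\text{if }A\ge\tfrac12.\end{cases}
$$

Here $c$ is the quantity $w+\beta$ of [1]. That report first writes $A$ as a sum over the small fractional services only, but derives its inequality (19) with the sum over all of $F$. We follow the latter reading, since "small" is itself defined through $A$.

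Let $W=\{j\in F: r_j>w\}$. The services of $F\setminus W$ are placed, in any order, into groups $S_1,\dots,S_I$. A new group is opened whenever the next service would take the requirement of the current group above $c$. RP returns the best of the sets $Z$, $V$, $S_1,\dots,S_I$ and $\{j\}$ for $j\in W$. Its value is $\pi^{\rm RP}$.

**Theorem 3** *Under Assumptions 1 and 2,*

$$
\pi^{\rm OPT}\le\pi^{\rm LP}\le8\pi^{\rm RP}\le(5+2\sqrt3)\pi^{\rm RP}.
$$

**Proof** We have $v(V)=0$. Also $v(Z)\le\pi^{\rm RP}$, because installing $Z$ and serving $x_{jk}$ for $j\in Z$ is feasible.

A service $j\in W$, installed alone, can be served the amount $x_{jk}/z_j\le\delta_{jk}\le1-r_j$. Therefore

$$
v(W)\le\sum_{j\in W}z_j\,\pi^{\rm RP}\le\frac Aw\,\pi^{\rm RP}.
$$

Two consecutive groups together require more than $c\ge\frac12$. Four groups would thus require more than 1, so $I\le3$.

Put $\lambda=2(1-A)$ if $A<\frac12$, and $\lambda=1$ otherwise. In both cases $\lambda\ge1$ and $1-A=\lambda(1-c)$. Since $r(S_i)\le c$ and $\sum_jx_{jk}\le1-A$, it is feasible to install $S_i$ and serve $x_{jk}/\lambda$ for $j\in S_i$. Hence $v(S_i)\le\lambda\pi^{\rm RP}$. Summing the estimates gives

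$$
\pi^{\rm LP}\le\Bigl(1+\frac Aw+3\lambda\Bigr)\pi^{\rm RP}.
$$

If $A\ge\frac12$, the factor is $1+2+3=6$. If $A<\frac12$, then $w>\frac18$, and the factor is at most $1+8A+6(1-A)=7+2A<8$. $\square$

## 5 Conclusions

Under Assumptions 1 and 2, a single cut of the list of services bounds the LP gap by 5 and yields a 5-approximation. The proof uses only two facts about the LP solution: it serves no more than the demand, and it serves at most one unit in total per scenario. The same argument therefore compares MS with a provider who pays no capacity for installation at all.

The constant 5 is exact for MS, but we do not claim that it is exact for the LP gap, or that 8 is exact for RP. Under the two assumptions, the worst ratio reported in [1] is 2 for each. These are worst-case statements, and they do not say which heuristic does better on typical instances.
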